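# Market Segmentation as Regulation: When Can a Seller's Cost Be Screened?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A designer who knows a buyer's bounded valuation reveals information about it to a monopolist whose constant unit cost is private. We compare her with a regulator who elicits the cost, dictates trade and makes transfers, subject only to the seller's incentive compatibility and to leaving him his uniform-pricing profit. Our main result is that in a single market, for every such mechanism, one segmentation yields weakly more buyer surplus and total surplus at every cost. In particular, menus of segmentations do not help the buyer, which answers a question of Arieli et al. (2025). With several markets, the factor by which menus can raise expected buyer surplus is exactly 1 when costs are independent, can exceed 1 but is at most 9 when the markets share one cost, and is unbounded for two correlated costs.

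## 1 Introduction

Bergemann et al. (2015) study a *buyer* with a random valuation, a *seller* who posts a price, and a *designer* who decides what the seller learns about the valuation. They show that a suitable market segmentation makes trade efficient while holding the seller to his uniform-pricing profit. Thus, when the seller's cost is known, information alone serves the buyer as well as any contract that the seller would sign.

Arieli et al. (2025) drop the assumption that the cost is known. They bound the regret of a single segmentation, show that the bound is tight for two valuations, and close by asking whether a *menu* of segmentations can screen the cost.

Behind this lies a broader question: does information still substitute for contracts when both sides of the trade have private information? There is reason to doubt it. The classical way to handle a monopolist with an unknown cost uses reports, price controls and transfers (Baron and Myerson, 1982), and a segmentation has none of these. Moreover, when a receiver has more than two actions, screening can multiply a designer's payoff by the number of receiver types (Candogan and Strack, 2023).

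Our main result (Theorem 1) shows that the substitution survives. A *regulation* is any mechanism that determines trade and payments from the buyer's true valuation and the seller's reported cost. We require only that the seller reports truthfully and earns at least his uniform-pricing profit. In a single market, for every regulation there is one segmentation that gives weakly more buyer surplus and total surplus *at all costs simultaneously*. If the regulation is a menu of segmentations, the seller's profit can also be kept unchanged.

We assume bounded valuations, a constant unit cost, and that the seller breaks ties toward the lowest price. We need no regularity of demand and no prior over costs. The theorem therefore applies equally to expected surplus, regret and competitive ratio.

We then turn to a seller who operates in several markets. The designer can now trade information about one market against information about another. The value of doing so depends on how the costs are related.

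- **Independent costs.** Menus do not raise expected buyer surplus, and segmenting each market separately is exactly optimal (Theorem 2). This contrasts with the sale of goods, where independence makes bundling profitable (McAfee et al., 1989).
- **A common cost.** This is a seller whose own data already divide the buyers into known groups. Menus can strictly help (Example 2). Nevertheless, fixed segmentations secure at least 1/9 of any menu's buyer surplus at every cost, for any number of groups (Theorem 3).
- **Correlated costs.** The gain from menus is unbounded, even in two markets with two valuations each (Theorem 4).

**Techniques.** We describe a mechanism by the seller's profit as a function of his cost. This function is convex, and the absolute value of its slope is the quantity sold. If it lies above the uniform-pricing profit, vanishes at high costs, and never calls for more than the efficient quantity, then a segmentation generates it while serving the highest valuations first (Lemma 2). A regulation may overproduce or pay needless rents. We remove both by a reflection that preserves convexity and participation (Lemma 3).

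With independent costs, profits earned in other markets act as transfers, which the main theorem already covers. With a common cost, regulation can be unboundedly better than segmentation, so a different argument is needed. We assign each buyer an interval of costs, running from her virtual value to her valuation, and prove a covering inequality for these intervals (Lemma 5).

**Paper structure.** Section 2 sets up the model and Section 3 proves the main result. Section 4 treats several markets. Section 5 covers repeated interaction and economies of scale, and Section 6 concludes. The lemmas are proved in the appendix.

### 1.1 Related Work

**Price discrimination with an unknown cost.** Deng et al. (2026) assume a prior over costs and describe the expected surplus pairs of a single segmentation by a polynomial-size linear program. Bergemann et al. (2026) find the consumer-optimal segmentation when the seller offers a range of qualities at a known cost. Their supply function plays the role of a distribution of unit costs.

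The latter paper is technically the closest. Lemma 2 is a version, for arbitrary bounded priors, of its construction of "uniform segmentations" under a majorization constraint. The segments that we use resemble the extremal markets of Deng et al. (2026). We give a short proof of the lemma but do not claim its idea as new. Both papers optimize over a single segmentation, whereas our results compare it with mechanisms that elicit the cost.

Yang (2022) studies a broker who sells segmentations to a seller with a private cost, and finds that more control over the product market does not change the outcome. That broker maximizes revenue and uses both menus and payments. Our notion of regulation is that of Baron and Myerson (1982), with a type-dependent outside option as in Jullien (2000).

**Screening in persuasion.** Kolotilin et al. (2017) and Guo and Shmaya (2019) give conditions under which a receiver with two actions need not be screened. Working with the receiver's convex utility profile is an idea from the former paper. Ichihashi and Smolin (2025) show, for two valuations, that a seller's private signal about the buyer cannot be usefully screened. Our seller may have a continuum of relevant prices, and we also allow transfers and control of his action.

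**Multidimensional screening.** Linking independent decisions usually relaxes incentive constraints (Jackson and Sonnenschein, 2007). Carroll (2017) shows that separate screening is optimal against the worst-case correlation. In Theorem 2 it is optimal under independence. Theorem 4 adapts a construction of Hart and Nisan (2019), which builds on Briest et al. (2015).

## 2 Preliminaries: A Single Segmentation

The buyer's valuation has an arbitrary distribution $\mu\in\Delta([0,\bar b])$. The seller's cost, or equivalently his value for the product, is $s\ge0$. Facing a segment $\nu\in\Delta([0,\bar b])$, he posts the lowest price $p\ge s$ that maximizes $(p-s)\nu([p,\infty))$. We write $\Pi(\nu,s)$ for his profit and $U(\nu,s)=\int(b-p)^+d\nu$ for the buyer surplus.

A *segmentation* is a distribution $\sigma$ over segments with mean $\mu$. The expectations of profit and buyer surplus under $\sigma$ are $\Pi(\sigma,s)$ and $U(\sigma,s)$. A mixture of segmentations is again a segmentation. The uniform-pricing profit is $\Pi^0(s)=\Pi(\mu,s)$, and the seller's *rent* is $\Pi(\sigma,s)-\Pi^0(s)\ge0$.

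Define
$$Q(s)=\mu([s,\infty)),\qquad P(x)=\max\{b:Q(b)\ge x\},\qquad V(x)=\int_0^xP,$$
where $x\in(0,1]$ and $V(0)=0$. An allocation that trades with probability $x$ has total surplus at most $V(x)-sx$. This bound is nondecreasing for $x\le Q(s)$ and nonincreasing afterwards. Bergemann et al. (2015) show that the optimal buyer surplus at a known cost is $U^*(s)=V(Q(s))-sQ(s)-\Pi^0(s)$.

**Lemma 1.**

*(a) On the weakly compact space $\Delta(\Delta([0,\bar b]))$, the function $\Pi(\cdot,s)$ is continuous and $U(\cdot,s)$ is upper semicontinuous.*

*(b) For every segmentation $\sigma$, the function $\Pi(\sigma,\cdot)$ is convex and vanishes on $[\bar b,\infty)$. For $s<t$, it satisfies $0\le\Pi(\sigma,s)-\Pi(\sigma,t)\le(t-s)Q(s)$.*

## 3 Segmentation as Regulation

Let $S\subseteq[0,\infty)$ be any nonempty set of possible costs.

**Definition 1.** A *regulation* assigns to each $s\in S$ a probability of trade $y_s(b)$ and an expected payment $T_s$ from the buyer to the seller. The quantity, the profit and the buyer surplus are
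$$x_s=\int y_s\,d\mu,\qquad \pi_s=T_s-sx_s,\qquad u_s=\int b\,y_s(b)\,d\mu-T_s .$$
We require $\pi_s\ge T_t-sx_t$ and $\pi_s\ge\Pi^0(s)$ for all $s,t\in S$.

No incentive or participation constraint is imposed for the buyer. By the revelation principle, the definition covers price caps, subsidies and sales of data, provided that the buyer's side finances them and the seller may opt for uniform pricing. It also covers menus of segmentations, since type $s$ can copy both the choice and the prices of type $t$.

**Theorem 1.**

*(a) For every regulation there is a segmentation $\sigma$ such that, for all $s\in S$,*
$$U(\sigma,s)\ge u_s\qquad\text{and}\qquad U(\sigma,s)+\Pi(\sigma,s)\ge u_s+\pi_s .$$

*(b) For every nonempty set $\mathcal M$ of segmentations there is a segmentation $\sigma$ such that $\Pi(\sigma,s)=\sup_{\sigma'\in\mathcal M}\Pi(\sigma',s)$ for all $s\ge0$, and $U(\sigma,s)\ge U(\sigma',s)$ whenever $\sigma'\in\mathcal M$ attains the supremum at $s$.*

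The proof uses two lemmas. A *schedule* is a nonincreasing, left-continuous function $q:[0,\infty)\to[0,1]$ with $q(0)=1$. It is *admissible* if
$$q(s)\le Q(s)\qquad\text{and}\qquad\int_s^\infty q\ge\Pi^0(s)\qquad\text{for all }s\ge0 .$$
If $\Gamma$ is convex, nonincreasing and 1-Lipschitz, then *the schedule of* $\Gamma$ is minus its left derivative, with value 1 at zero.

**Lemma 2.** *For every admissible schedule $q$ there is a segmentation $\sigma$ such that, for all $s\ge0$,*
$$\Pi(\sigma,s)=\int_s^\infty q\qquad\text{and}\qquad U(\sigma,s)+\Pi(\sigma,s)\ge V(q(s))-sq(s).$$

**Lemma 3.** *For every schedule $\tilde q\le Q$ there is an admissible schedule $\hat q\ge\tilde q$ such that, for all $s\ge0$,*
$$\int_s^\infty\hat q=\max_{t\ge s}\Big\{\Pi^0(t)+\int_s^t\tilde q\Big\}.$$

**Proof of Theorem 1.** (a) For $t\ge0$, let
$$\Gamma(t)=\max\Big\{\Pi^0(t),\ \sup_{s\in S}\,(T_s-tx_s)\Big\}.$$
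The two constraints give $\Gamma(s)=\pi_s$ on $S$. Hence $\Gamma$ is finite, convex, nonincreasing and 1-Lipschitz. Let $q$ be its schedule. For $s\in S$, the line $t\mapsto T_s-tx_s$ supports $\Gamma$ at $s$, so $x_s\le q(s)$.

Apply Lemma 3 to $\tilde q=\min\{q,Q\}$, and let $\sigma$ be the segmentation that Lemma 2 provides for $\hat q$. For $t\ge s$,
$$\Pi^0(t)+\int_s^t\tilde q\le\Gamma(t)+\int_s^tq=\Gamma(s).$$
Thus $\Pi(\sigma,s)\le\pi_s$ on $S$. Moreover, $\min\{x_s,Q(s)\}\le\hat q(s)\le Q(s)$, and therefore
$$u_s+\pi_s\le V(x_s)-sx_s\le V(\hat q(s))-s\hat q(s)\le U(\sigma,s)+\Pi(\sigma,s).$$
Total surplus is weakly higher and profit is weakly lower, so $U(\sigma,s)\ge u_s$.

(b) Let $\Gamma=\sup_{\sigma'\in\mathcal M}\Pi(\sigma',\cdot)$, with schedule $q$. The properties in Lemma 1(b) pass to the supremum. Since $Q$ is left-continuous, they give $q\le Q$ and $\int_s^\infty q=\Gamma(s)\ge\Pi^0(s)$. So $q$ is admissible, and Lemma 2 provides $\sigma$ with $\Pi(\sigma,\cdot)=\Gamma$.

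Suppose that $\sigma'$ attains the supremum at $s$, and that type $s$ sells quantity $x$ under $\sigma'$. Any type can copy these prices, so $\Gamma(t)\ge\Gamma(s)-(t-s)x$ for all $t$. Hence $x\le q(s)\le Q(s)$. Total surplus at $s$ is therefore weakly higher under $\sigma$, and profit is the same. ∎

It follows that any objective that is nondecreasing in the buyer surplus and the total surplus at each cost has the same optimal value over segmentations, menus and regulations. For instance, Arieli et al. (2025, Theorem 2) prove that with two valuations and $S=[0,\infty)$, the minimax regret of a segmentation is $U^*(0)/e$. By Theorem 1, no regulation has lower regret.

**Example 1.** Let the valuation and the cost be independent and uniform on $[0,1]$. Suppose that a regulator buys on behalf of a buyer with valuation $b$ by offering the seller $\max\{2b-1,b/2\}$. The seller participates, because $\int_0^1(2b-1-s)^+db=\Pi^0(s)$. Expected buyer surplus rises from $1/24$ under uniform pricing to $1/18$. By Theorem 1, information alone achieves this, even though the seller makes the offer.

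The following consequence allows the designer to reward reports in a currency that costs the buyer nothing. It needs no participation constraint.

**Corollary 1.** *Suppose that segmentations $(\sigma_s)_{s\in S}$ and real numbers $(\rho_s)_{s\in S}$ satisfy*
$$\Pi(\sigma_s,s)+\rho_s\ge\Pi(\sigma_t,s)+\rho_t\qquad\text{for all }s,t\in S.$$
*Then some segmentation $\sigma$ satisfies $U(\sigma,s)\ge U(\sigma_s,s)$ for all $s\in S$.*

*Proof.* Since $\Pi(\sigma_t,s)\ge\Pi^0(s)$, the number $\bar\rho=\sup_t\rho_t$ is finite, and $\Pi(\sigma_s,s)-(\bar\rho-\rho_s)\ge\Pi^0(s)$. Hence selling $\sigma_s$ for the fee $\bar\rho-\rho_s\ge0$, and handing the fee to the buyer, is a regulation. Its buyer surplus is at least $U(\sigma_s,s)$. Apply Theorem 1(a). ∎

## 4 Screening Across Markets

Now there are $m$ markets $\mu_1,\dots,\mu_m$ with distinct buyers. The seller's type is a cost vector $s$ in a Borel set $S\subseteq\mathbb R_+^m$. A *profile* $\sigma=(\sigma^1,\dots,\sigma^m)$ consists of one segmentation per market, and $\Pi$, $U$, $\Pi^0$ and $U^*$ are summed over markets. Markets of unequal size only add weights to the sums and do not affect the proofs.

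A *menu* is a measurable family of profiles $(\sigma_s)_{s\in S}$ with $\Pi(\sigma_s,s)\ge\Pi(\sigma_t,s)$ for all $s,t\in S$. For a prior $F$ on $S$, let $\mathrm{Menu}(F)$ be the supremum of expected buyer surplus over menus, and let $\mathrm{Pub}(F)$ be its maximum over single profiles.

We use the minimax theorem of Fan (1953). If $K$ is compact and convex, $Y$ is convex, and $f:K\times Y\to\mathbb R$ is affine in each argument and upper semicontinuous in the first, then $\max_K\inf_Yf=\inf_Y\max_Kf$. By Lemma 1(a), for every $u:S\to\mathbb R$ this gives
$$\max_\sigma\inf_{s\in S}\{U(\sigma,s)-u(s)\}=\inf_F\{\mathrm{Pub}(F)-\mathbb E_Fu\},\tag{1}$$
where $F$ ranges over the finitely supported priors on $S$.

### 4.1 The Case of Independent Costs

**Theorem 2.** *Let $S=S_1\times\dots\times S_m$.*

*(a) If the costs are independent under $F$, then $\mathrm{Menu}(F)=\mathrm{Pub}(F)$.*

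*(b) The minimum over menus of the regret $\sup_s\{U^*(s)-U(\sigma_s,s)\}$ equals $\sum_jR_j$, where $R_j$ is the minimax regret of a single segmentation of market $j$ against costs in $S_j$.*

**Proof of Theorem 2.** (a) Fix a menu and a market $j$. For $t\in S_j$, average over the other costs and define
$$\bar\sigma_t=\mathbb E_{s_{-j}}\big[\sigma^j_{(t,s_{-j})}\big],\qquad \rho_t=\mathbb E_{s_{-j}}\Big[\sum_{i\ne j}\Pi\big(\sigma^i_{(t,s_{-j})},s_i\big)\Big].$$
Type $(r,s_{-j})$ does not gain by reporting $(t,s_{-j})$. Averaging this constraint over $s_{-j}$ gives
$$\Pi(\bar\sigma_r,r)+\rho_r\ge\Pi(\bar\sigma_t,r)+\rho_t.$$
By Corollary 1, some segmentation $\hat\sigma^j$ satisfies $U(\hat\sigma^j,r)\ge U(\bar\sigma_r,r)$ for all $r\in S_j$. By independence, $\mathbb E\,U(\bar\sigma_{s_j},s_j)$ is the menu's expected buyer surplus in market $j$. Summing over $j$ shows that $(\hat\sigma^1,\dots,\hat\sigma^m)$ is at least as good as the menu. Conversely, a single profile is a menu.

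(b) The profile of regret-minimizing segmentations has regret $\sum_jR_j$. For the lower bound, fix $\varepsilon>0$. By (1), each market has a finitely supported prior $F_j$ under which every segmentation has expected regret at least $R_j-\varepsilon$. By (a), under the product of these priors every menu has expected regret at least $\sum_jR_j-m\varepsilon$. ∎

### 4.2 The Case of a Common Cost

Suppose that the cost is the same in all markets, and identify a type with this scalar. We first show that menus can help. Our examples use the following description of two-valuation markets.

**Lemma 4.** *Let $\mu$ be uniform on $\{\ell,h\}$, where $\ell<h\le2\ell$. For each $\varphi\in[2\ell-h,\ell]$ there is a segmentation $\sigma[\varphi]$ such that, for $s\le\ell$,*
$$\Pi(\sigma[\varphi],s)=\tfrac12(h-s)+\tfrac12(\varphi-s)^+,\qquad U(\sigma[\varphi],s)=\tfrac12(\ell-\varphi)\mathbf 1\{s\le\varphi\}.$$
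*The segmentation $\sigma[2\ell-h]$ reveals nothing. Under any prior over costs, every segmentation has expected buyer surplus at most $\frac12\sup_{\varphi\le\ell}(\ell-\varphi)\Pr(s\le\varphi)$.*

**Example 2.** Market 1 is uniform on $\{4,8\}$ and market 2 is uniform on $\{3,4\}$. The cost is 3, 2 or 0, with probabilities $\frac12,\frac14,\frac14$. We double all payoffs.

Let $\sigma'$ be the segmentation of market 2 that reveals two thirds of the low buyers and pools everyone else. The price 4 is optimal in the pool at all three costs, so $\sigma'$ yields rents $0,\frac23,0$. Consider the following menu.

| Report | Market 1 | Market 2 | Rent at costs 3, 2, 0 | Buyer surplus if truthful |
|---|---|---|---|---|
| 3 | $\frac23\sigma[3]+\frac13\sigma[0]$ | no information | $0,\ \frac23,\ 2$ | $\frac23$ |
| 2 | $\sigma[2]$ | $\sigma'$ | $0,\ \frac23,\ 2$ | $2$ |
| 0 | $\sigma[2]$ | no information | $0,\ 0,\ 2$ | $3$ |

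Truthful reporting is optimal, and expected buyer surplus is $19/12$. A single profile yields at most 1 in market 1, by Lemma 4, and at most $\mathbb E\,U^*=1/2$ in market 2. Thus $\mathrm{Menu}(F)\ge\frac{19}{18}\mathrm{Pub}(F)$. The menu gains by paying the middle type with information that is worthless to the lowest-cost type.

Such gains are bounded, whatever the number of markets, valuations and costs.

**Theorem 3.** *Suppose that all markets share one cost. For every menu there is a profile $\sigma$ such that $U(\sigma,s)\ge\frac19U(\sigma_s,s)$ for all $s\in S$.*

The proof rests on a covering inequality. We identify a prior with its CDF, and take a maximum over an empty set to be zero.

**Lemma 5.** *Let $F$ have finite support $S$. Let $X$ be a finite measure space with measure $|\cdot|$, let $a\le b$ be bounded measurable functions on $X$, and let $(A_s)_{s\in S}$ be measurable subsets of $X$. For $i\in X$, $t\in S$ and $\tau>t$, define*
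$$\beta_i=\max_{\varphi\in[a_i,b_i]}(b_i-\varphi)F(\varphi),\qquad N(t,\tau)=\max_{s\in S,\ s\ge\tau}|A_s\cap\{a<t\}|,$$
$$d(t,\tau)=\big(|A_t\cap\{a<t,\ b\ge\tau\}|-N(t,\tau)\big)^+ .$$
*Then $\mathbb E_{t\sim F}\int_t^\infty d(t,\tau)\,d\tau\le e\int_X\beta$.*

**Proof of Theorem 3.** By (1), it suffices to show that $\mathbb E_FU(\sigma_s,s)\le9\,\mathrm{Pub}(F)$ for every finitely supported $F$. Fix such an $F$, and restrict $S$ to its support.

*Step 1: A lower bound on $\mathrm{Pub}(F)$.* Let $X=\{1,\dots,m\}\times(0,1]$, with Lebesgue measure on each copy of $(0,1]$. Let $q_j^0$ be the schedule of market $j$'s uniform-pricing profit $\Pi_j^0$. For a *unit* $i=(j,x)$, define
$$b_i=P_j(x),\qquad a_i=\max\{s\ge0:q_j^0(s)\ge x\}.$$
Thus $a_i$ is the ironed virtual value, truncated at zero. It is nonincreasing in $x$, and $a_i\le b_i$ by Lemma 1(b). The profit $\Pi_j^0(t)$ is the integral of $(a-t)^+$ over the units of market $j$.

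Let $\varphi_i\in[a_i,b_i]$ be the smallest maximizer in the definition of $\beta_i$. In each market, offer to buy every unit $i$ from the seller at price $\varphi_i$. This is a regulation, because $(\varphi_i-s)^+\ge(a_i-s)^+$. Applying Theorem 1(a) market by market gives
$$\mathrm{Pub}(F)\ge B:=\int_X\beta .$$
Also define $G(t)=\int_{\{a\ge t\}}(b-a)$. Then $\mathbb E_FG=\int_X(b-a)F(a)\le B$.

*Step 2: Approximate incentive constraints.* Suppose that under the menu, type $s$ sells quantity $x_s^j$ in market $j$ and collects revenue $T_s^j$. Let
$$D_s^j=\{j\}\times(0,x_s^j],\qquad c_s^j=\int_{D_s^j}b-T_s^j .$$
Then $c_s^j\ge U(\sigma_s^j,s)\ge0$. Since prices are at least $s$, we have $x_s^j\le Q_j(s)$, and so $b\ge s$ on $D_s^j$. Put $D_s=\bigcup_jD_s^j$ and $c_s=\sum_jc_s^j$. For $t\le s$, put
$$w(s,t)=\int_{D_s}\big(b-\max\{a,t\}\big).$$
The rent $\Delta(t)$ of type $t$ under the menu satisfies
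$$0\le\Delta(t)=\int_{D_t}(b-t)-c_t-\int_X(a-t)^+\le w(t,t)-c_t.\tag{2}$$

Fix $t\le s$ in $S$, and let $w^j$ and $G^j$ be the contributions of market $j$ to $w$ and $G$. We claim that
$$w^j(s,t)-c_s^j\le\Pi(\sigma_s^j,t)-\Pi_j^0(t)+G^j(t).$$
Within market $j$, both $D_s^j$ and $\{a>t\}$ are initial intervals, so one contains the other.

- If $D_s^j$ contains $\{a>t\}$, then by copying the prices of $s$, type $t$ earns $T_s^j-tx_s^j=\Pi_j^0(t)+w^j(s,t)-c_s^j$.
- Otherwise $w^j(s,t)\le G^j(t)$, while $c_s^j$ and the rent $\Pi(\sigma_s^j,t)-\Pi_j^0(t)$ are nonnegative.

The claim follows in both cases. Summing over $j$, and using the menu's incentive constraint and (2), we obtain
$$w(s,t)-c_s\le w(t,t)-c_t+G(t)\qquad(t\le s).\tag{3}$$

*Step 3: Exact incentive constraints.* View $c_s$ as the price of the bundle $D_s$. We remove the slack in (3) by discounting all prices, a standard device (see Madarász and Prat, 2017). Let
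$$v(t)=\max_{s\in S,\ s\ge t}\big\{w(s,t)-\tfrac23c_s\big\},$$
let $k(t)$ be a maximizer, and put $A_t=D_{k(t)}$. By (2), $v(t)\ge0$. Combining $v(t)\ge w(t,t)-\frac23c_t$ with (3) for $s=k(t)$ gives
$$c_t\le c_{k(t)}+3G(t).\tag{4}$$

For $t\le r<s$ in $S$, the option $k(s)$ is available to $r$. Hence
$$v(r)\ge v(s)+\int_{A_s}\big(\max\{a,s\}-\max\{a,r\}\big)\ge v(s)+(s-r)\,|A_s\cap\{a<t\}|.\tag{5}$$
Fix $t\in S$. We show by downward induction that $v(r)\ge\int_r^\infty N(t,\tau)\,d\tau$ for all $r\in S$ with $r\ge t$. For the largest $r$, the integral is zero. For any other $r$, choose $s>r$ in $S$ to maximize $|A_s\cap\{a<t\}|$. Then $N(t,\tau)$ equals this maximum for all $\tau\in(r,s]$, and (5) completes the induction.

*Step 4: Conclusion.* Splitting $A_t$ according to whether $a\ge t$ gives
$$w(k(t),t)\le G(t)+\int_t^\infty|A_t\cap\{a<t,\ b\ge\tau\}|\,d\tau .$$
Subtracting the bound on $v(t)$ from Step 3 yields
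$$\tfrac23c_{k(t)}\le G(t)+\int_t^\infty d(t,\tau)\,d\tau.$$
By (4), Lemma 5 and Step 1,
$$\mathbb E_FU(\sigma_t,t)\le\mathbb E_Fc_t\le\tfrac32(1+e)B+3B\le9\,\mathrm{Pub}(F).\qquad∎$$

**Remark 1.** Theorem 3 fails for regulations that span several markets. Let the cost be $s_k=1-2^{-k}$ with probability $\kappa2^k$, for $k=1,\dots,K$, where $\kappa$ is a normalizing constant. Let market 0 be uniform on $\{1,2\}$, and let market $k$ be a point mass at $s_k$. By Lemma 4, $\mathrm{Pub}(F)\le\kappa$.

A regulator can give type $s_k$ the total quantity and revenue that he obtains without information, but divert half a unit from market $k$ to the low buyers of market 0. The seller's incentives and profit are unchanged, and expected buyer surplus is $\kappa K/2$.

### 4.3 The Case of Correlated Costs

**Theorem 4.** *Consider two markets, each uniform on $\{1,2\}$. For every $L$ there is a finitely supported prior $F$ on $[0,1]^2$ with $\mathrm{Menu}(F)>L\cdot\mathrm{Pub}(F)$.*

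**Proof of Theorem 4.** We use concentric shells, as in Hart and Nisan (2019). For $n=1,\dots,K$, shell $n$ consists of the $n$ unit vectors at angles $(2i-1)\pi/(4n)$, for $i=1,\dots,n$. All of them have positive coordinates. List them shell by shell as $d_1,d_2,\dots$. Let $n_k$ be the shell of $d_k$, and let $r_k=n_k/(n_k+1)$. Then
$$r_i\,d_i\cdot d_k\le r_k\big(1-n_k^{-2}\big)\qquad\text{for }i<k.\tag{6}$$
If $d_i$ is in an earlier shell, this holds because the right side equals $(n_k-1)/n_k\ge r_i$. Within a shell, it follows from $\cos(\pi/2n)\le1-n^{-2}$.

For positive scalars $\lambda_k$, put $z_k=\lambda_kd_k$ and $\theta_k=z_k/n_k^2$. Choose the scalars inductively so that $\lambda_{k+1}\ge2\lambda_k$ and both coordinates of $\theta_{k+1}$ are at least $\lambda_k$. Then rescale them so that all are at most 1.

Type $k$ has costs $(1,1)-z_k$ and probability $\kappa/\lambda_k$, where $\kappa$ is a normalizing constant. In market $j$, option $k$ uses $\sigma[1-\theta_{kj}]$ with probability $r_kd_{kj}$, and otherwise reveals nothing. By Lemma 4, the rent of type $k$ from option $i$ is
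$$\tfrac12\sum_jr_id_{ij}\,(z_{kj}-\theta_{ij})^+ .$$
For $i=k$ this equals $\frac12\lambda_kr_k(1-n_k^{-2})$. For $i<k$ it is no larger, by (6), and for $i>k$ it is zero. So the options form a menu.

The buyer surplus at type $k$ is at least $\frac12r_kd_k\cdot\theta_k=\lambda_k/(2n_k(n_k+1))$. Therefore
$$\mathrm{Menu}(F)\ge\frac\kappa2\sum_{n=1}^K\frac1{n+1}.$$
On the other hand, for each market $j$ and each $\theta>0$,
$$\Pr(s_j\le1-\theta)\le\sum_{k:\lambda_k\ge\theta}\frac{\kappa}{\lambda_k}\le\frac{2\kappa}{\theta}.$$
Lemma 4 gives $\mathrm{Pub}(F)\le2\kappa$. Taking $K$ large proves the theorem. ∎

## 5 Extensions

We return to a single market and record two consequences of Theorem 1.

### 5.1 The Case of Repeated Interaction

Arieli et al. (2025) observe that a designer can learn a myopic seller's cost from his prices. Consider instead a forward-looking seller whose cost is fixed over time. In each period $n$ a new buyer arrives, with an independent valuation drawn from $\mu$, and buys if the price does not exceed it. The seller and the designer weight periods by the same numbers $\delta_n\ge0$, which sum to 1. The designer commits to a policy that chooses each period's segmentation from the history of messages, signals, prices and purchases.

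**Proposition 1.** *Fix such a policy and a best response for each cost in $S$. There is a segmentation which, used in every period, gives weakly more discounted buyer surplus at every cost in $S$.*

*Proof.* When the seller's cost is $s$, let $y_s(b)$ be the $\delta$-weighted average probability that the current buyer trades, given that her valuation is $b$. Let $T_s$ be the weighted expected revenue. Type $s$ can copy the entire strategy of type $t$, or post his uniform monopoly price throughout. Hence $(y_s,T_s)$ is a regulation, and Theorem 1(a) applies. ∎

The reduction to a static mechanism is familiar from Baron and Besanko (1984). Theorem 1 adds that the static mechanism needs no report.

### 5.2 The Case of Economies of Scale

Interpret $\mu$ as a continuum of buyers. Let the seller's private type be a set of technologies $(f,s)$, each with a fixed cost $f$ and a unit cost $s\ge0$. He chooses a segmentation from a set $\mathcal M$, together with a technology. This covers entry, cost-reducing investment, and nondecreasing concave cost functions with finite slope, which are minima of affine ones.

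**Proposition 2.** *Fix $\mathcal M$ and an optimal choice for each type. There is a single segmentation under which every type has the same payoff, finds the same technology optimal, and generates weakly more buyer surplus with that technology.*

*Proof.* Take $\sigma$ from Theorem 1(b). Under both $\mathcal M$ and $\sigma$, the supremum of the payoffs available with technology $(f,s)$ is $\Pi(\sigma,s)-f$. So the chosen technology remains optimal and yields the same payoff. The segmentation that the type chose from $\mathcal M$ maximizes profit at his unit cost, so Theorem 1(b) gives the comparison of buyer surplus. ∎

## 6 Discussion

In a single market, the buyer's loss from the designer's ignorance of the cost is not due to the weakness of information as an instrument. It comes from the seller's incentive and participation constraints, which every voluntary arrangement must respect. A platform that controls buyer data therefore cannot raise aggregate buyer surplus further by questioning the seller, charging him or negotiating his prices. A regulator who can push the seller below his uniform-pricing profit falls outside this comparison.

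**Future directions.** The worst-case gain from menus under a common cost lies between $19/18$ and $9$, and we have not determined it. Our comparisons concern aggregate buyer surplus, so they leave open whether menus help a designer who favors particular valuations. They also leave open the case of increasing marginal costs, in which the profit function $\Pi(\sigma,\cdot)$ no longer enters the seller's problem as it does in Section 5.2.

## A Omitted Proofs

### A.1 Proof of Lemma 1

(a) The integral of a bounded continuous, or upper semicontinuous, function has the same property as a function of the measure. So it suffices to consider single segments. We may assume $s\le\bar b$.

The profit $\Pi(\nu,s)=\sup_{p\ge s}(p-s)\nu((p,\infty))$ is lower semicontinuous in $\nu$. Now let $\nu_n\to\nu$, and consider any subsequence along which the posted prices $p_n$ converge to some $p$. Then
$$\limsup\Pi(\nu_n,s)\le(p-s)\nu([p,\infty))\le\Pi(\nu,s).$$
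Thus profit is continuous, and $p$ is optimal for $\nu$. Since the seller posts the lowest optimal price, $U(\nu_n,s)\to\int(b-p)^+d\nu\le U(\nu,s)$ along the subsequence.

(b) The function $\Pi(\nu,s)=\sup_{p\ge0}(p-s)\nu([p,\infty))$ is convex and nonincreasing in $s$, and it vanishes for $s\ge\bar b$. If type $t>s$ copies the price of type $s$, he earns at least $\Pi(\nu,s)-(t-s)\nu([s,\infty))$. Take expectations over $\nu$. ∎

### A.2 Proof of Lemma 2

*A finite version.* Consider $n$ equally likely buyers with valuations $v_1\ge\dots\ge v_n$. Let $\varphi_1\ge\dots\ge\varphi_n\ge0$ satisfy
$$\varphi_k\le v_k\qquad\text{and}\qquad\sum_{i\le k}\varphi_i\ge kv_k\qquad\text{for all }k.\tag{7}$$
We construct a segmentation $\sigma_n$ such that, for all $s\ge0$,
$$\Pi(\sigma_n,s)=\frac1n\sum_i(\varphi_i-s)^+,\qquad U(\sigma_n,s)\ge\frac1n\sum_{i:\varphi_i\ge s}(v_i-\varphi_i).\tag{8}$$

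Call a nonzero vector $z\in\mathbb R_+^n$ *balanced* if $\sum_{i\le k}z_i(\varphi_i-v_k)=0$ whenever $z_k>0$. Let $\mathbf e_i$ be the $i$th unit vector. We show by induction on $k$ that $\mathbf e_1+\dots+\mathbf e_k$ is a finite sum of balanced vectors.

Suppose that such a decomposition is given for $k-1$. If $\varphi_k=v_k$, as is the case for $k=1$, add the balanced vector $\mathbf e_k$. Otherwise, for each $z$ in the decomposition, put
$$g(z)=\sum_{i<k}z_i(\varphi_i-v_k).$$
If $l$ is the last index in the support of $z$, then $g(z)=(v_l-v_k)\sum_iz_i\ge0$. By (7), $\sum_zg(z)\ge v_k-\varphi_k>0$. Let $\eta=(v_k-\varphi_k)/\sum_zg(z)\in(0,1]$. Replace each $z$ by the two vectors
$$(1-\eta)z\qquad\text{and}\qquad\eta z+\frac{\eta\,g(z)}{v_k-\varphi_k}\,\mathbf e_k,$$
discarding zero vectors. The new vectors are balanced, and the total mass added at $k$ is 1. This completes the induction.

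Use the normalized vectors of the final decomposition as segments, giving $z$ probability $\sum_iz_i/n$. Consider a price $p\ge s$ in the segment $z$, and let $k$ be the last index in the support that buys. The unnormalized profit is at most
$$(v_k-s)\sum_{i\le k}z_i=\sum_{i\le k}z_i(\varphi_i-s)\le\sum_iz_i(\varphi_i-s)^+ .$$
If no index in the support has $\varphi_i\ge s$, the optimal profit is therefore zero. Otherwise, let $k$ be the last such index. The price $v_k\ge s$ attains the bound, and it leaves buyer surplus
$$\sum_{i\le k}z_i(v_i-v_k)=\sum_{i\le k}z_i(v_i-\varphi_i).$$
The lowest optimal price leaves at least as much. Summing over segments proves (8).

*The general case.* For $x\in(0,1]$, let $\varphi(x)=\max\{s\ge0:q(s)\ge x\}$. Then $\varphi$ is nonincreasing, and $\varphi(x)\ge s$ if and only if $x\le q(s)$. Hence $\int_s^\infty q=\int_0^1(\varphi-s)^+$. Admissibility gives $\varphi\le P$ and
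$$\int_0^x\varphi=x\varphi(x)+\int_0^1\big(\varphi-\varphi(x)\big)^+\ge x\varphi(x)+\Pi^0(\varphi(x))\ge xP(x).\tag{9}$$
The last inequality holds because a seller with cost $\varphi(x)$ can post the price $P(x)\ge\varphi(x)$ and sell at least $x$.

Let $\varphi_k$ be the average of $\varphi$ on $((k-1)/n,k/n]$, and let $v_k=\max\{P(k/n),\varphi_k\}$. Both sequences are nonincreasing. They satisfy (7), because $\sum_{i\le k}\varphi_i$ is at least $kP(k/n)$ by (9), and at least $k\varphi_k$ by monotonicity. Also $P(k/n)\le v_k\le P((k-1)/n)$, where $P(0)=\bar b$. So the step functions defined by $(v_k)$ and $(\varphi_k)$ converge in $L^1$ to $P$ and $\varphi$.

Let $\sigma$ be a weak limit point of the resulting $\sigma_n$. Its mean is $\mu$. By (8) and Lemma 1(a),
$$\Pi(\sigma,s)=\int_0^1(\varphi-s)^+=\int_s^\infty q.$$
Every $k\le nq(s)$ has $\varphi_k\ge s$, and all the terms $v_k-\varphi_k$ are nonnegative. Upper semicontinuity therefore gives
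$$U(\sigma,s)\ge\int_0^{q(s)}(P-\varphi)=V(q(s))-sq(s)-\Pi(\sigma,s).\qquad∎$$

### A.3 Proof of Lemma 3

Let $A(s)=\int_s^\infty\tilde q$, which is convex and vanishes on $[\bar b,\infty)$. The maximum in the lemma equals
$$H(s)=A(s)+M(s),\qquad\text{where}\quad M(s)=\max_{t\ge s}\{\Pi^0(t)-A(t)\}.$$
This is Skorokhod's reflection of $A$ at the barrier $\Pi^0$. The function $M$ is continuous and nonincreasing. Moreover, $H\ge\Pi^0$, and $H$ vanishes on $[\bar b,\infty)$.

Fix $s>0$. If $M(s)$ is attained at some $t>s$, then $H\ge A+M(s)$ on $[0,t]$, with equality at $s$. Otherwise $H(s)=\Pi^0(s)$. In either case a convex function touches $H$ from below near $s$, so $H$ has a local supporting line at $s$.

This implies that $H$ is convex. If it were not, then $H$ minus one of its chords would have a positive maximum strictly between the endpoints of the chord. At the rightmost maximizer, the local supporting line of this difference must be horizontal. Points slightly to the right would then be maximizers as well, a contradiction.

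At almost every $s$, the functions $H$, $A$ and $\Pi^0$ are all differentiable. At such a point, the touching property shows that $-H'(s)$ equals $\tilde q(s)$ or $-(\Pi^0)'(s)$. Both lie in $[0,Q(s)]$. Hence $H$ has a schedule $\hat q$, and left-continuity gives $\hat q\le Q$ everywhere. Since $M$ is nonincreasing, $\hat q\ge\tilde q$. Finally, $\int_s^\infty\hat q=H(s)\ge\Pi^0(s)$. ∎

### A.4 Proof of Lemma 4

Consider a segment with mass $y>0$ of low buyers and mass $x$ of high buyers, and put $\varphi=\ell-x(h-\ell)/y$. The price $\ell$ earns $y(\varphi-s)$ more than the price $h$. So the buyer surplus in the segment is
$$x(h-\ell)\mathbf 1\{s\le\varphi\}=y(\ell-\varphi)\mathbf 1\{s\le\varphi\}.$$
A segment without low buyers gives no buyer surplus. The upper bound follows because the low buyers have total mass $\frac12$.

For $\sigma[\varphi]$, pool all low buyers with a mass $(\ell-\varphi)/(2(h-\ell))\le\frac12$ of high buyers, and reveal the remaining high buyers. The stated formulas follow from the same computation. ∎

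### A.5 Proof of Lemma 5

For $t\in S$ and $\tau>t$, let
$$\omega(t,\tau)=\max_{y\in[t,\tau]}(\tau-y)F(y)>0 .$$
If $a_i<t$ and $b_i\ge\tau$, then $\beta_i\ge\omega(t,\tau)$.

Fix $\lambda>0$. Define
$$X_\lambda=\{\beta>\lambda/e\},\qquad C_\lambda=\{(t,\tau):\lambda/e<\omega(t,\tau)\le\lambda\},$$
and, for real $\tau$,
$$M_\lambda(\tau)=\max_A\big|X_\lambda\cap\big(A\cup\{a\ge\tau\}\big)\big|,$$
where $A$ ranges over the empty set and the sets $A_s$ with $s\ge\tau$. The function $M_\lambda$ is nonincreasing and takes values in $[0,|X_\lambda|]$. It is left-continuous because $S$ is finite. Hence there is a measure $\xi_\lambda$ on $\mathbb R$, of mass at most $|X_\lambda|$, with $\xi_\lambda([t,\tau))=M_\lambda(t)-M_\lambda(\tau)$.

Let $(t,\tau)\in C_\lambda$. Then $\{a<t,\ b\ge\tau\}\subseteq X_\lambda$, so taking $A=A_t$ gives
$$M_\lambda(t)\ge|X_\lambda\cap\{a\ge t\}|+|A_t\cap\{a<t,\ b\ge\tau\}|.$$
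Since $A\cup\{a\ge\tau\}\subseteq\{a\ge t\}\cup(A\cap\{a<t\})$, we also have
$$M_\lambda(\tau)\le|X_\lambda\cap\{a\ge t\}|+N(t,\tau).$$
Therefore $d(t,\tau)\le\xi_\lambda([t,\tau))$ on $C_\lambda$.

Next we bound how often a point $y$ is covered. If $(t,\tau)\in C_\lambda$ and $t\le y<\tau$, then $F(y)>0$ and $\tau-y\le\lambda/F(y)$. So the set of such pairs has $dF(t)\,d\tau$-measure at most $F(y)\cdot\lambda/F(y)=\lambda$. By Tonelli's theorem,
$$\iint_{C_\lambda}d(t,\tau)\,dF(t)\,d\tau\le\lambda\,\xi_\lambda(\mathbb R)\le\lambda|X_\lambda|.$$

Finally, a pair $(t,\tau)$ belongs to $C_\lambda$ exactly when $\omega(t,\tau)\le\lambda<e\,\omega(t,\tau)$. This range of $\lambda$ has $d\lambda/\lambda$-measure 1. Integrating the last inequality against $d\lambda/\lambda$ gives
$$\mathbb E_{t\sim F}\int_t^\infty d(t,\tau)\,d\tau\le\int_0^\infty|X_\lambda|\,d\lambda=e\int_X\beta.\qquad∎$$
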